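\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\M}{\ensuremath{\mathrm{Max}}}
\newcommand{\m}{\ensuremath{\mathrm{Min}}}
\newcommand{\states}{\mathbf{S}}
\newcommand{\actions}{\mathbf{A}}
\newcommand{\arn}{\mathcal{A}}
\newcommand{\past}{\mathcal{F}}
\newcommand{\sopt}{\sigma^\sharp}
\newcommand{\topt}{\tau^\sharp}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\expec}[4]{\mathbb{E}_{#1}^{#2,#3}\left[#4\right]}
\newcommand{\usup}{u_{r,w,\pi}}
\newcommand{\uinf}{\underline{u}_{r,w,\pi}}
\DeclareMathOperator{\val}{val}

\title{Blackwell-Optimal Strategies in Finite Priority Mean-Payoff Games:
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

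\begin{document}
\maketitle

\begin{abstract}
Consider a discounted game on a finite stochastic arena with perfect
information, and let the state-dependent discount factors tend to $1$ as
rational functions of a parameter. Gimbert and Zielonka proved that the values
converge to those of a priority mean-payoff game, and that Blackwell optimal
strategies are optimal in this game. We give a short direct proof, which rests
only on Shapley's theorem, Farkas' lemma and the convergence of non-negative
supermartingales.
\end{abstract}

\section{Introduction}

A classical way to solve a game with a long-run payoff is to discount it and
then let the discount factor approach $1$. Discounted games are easy to
analyse: by Shapley's theorem~\cite{shapley}, on a finite arena with perfect
information they have optimal strategies that are deterministic and
memoryless. Such strategies, taken for a discount factor near $1$, are optimal
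for the mean payoff as well. This is due to Blackwell~\cite{blackwell} for one
player; for two players see Liggett and Lippman~\cite{liggett}.

Which games arise if each state has its own discount factor and these factors
approach $1$ at different speeds? De Alfaro, Henzinger and
Majumdar~\cite{dealfaro} connected multiple discount factors with parity
games. Gimbert and Zielonka identified the limits as \emph{priority
mean-payoff games}, a common generalization of parity and mean-payoff games.
They treated deterministic games in~\cite{gz06}, the values of one-player
stochastic games in~\cite{gz07}, and two-player stochastic games with perfect
information in~\cite{gz10}. The main theorem of the last
paper\footnote{Theorem~6 there. Statement numbers, and our description of the
proof, refer to the conference version.} concerns finite arenas and discount
factors $\lambda_t(s)$ that are rational in $t$ and tend to $1$ as
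$t\uparrow1$. It says that the discounted values converge to the priority
mean-payoff values, and that deterministic memoryless strategies which are
optimal for all $t$ near $1$ are optimal in the limit game.

The proof in~\cite{gz10} first reduces the question to memoryless opponents
and then passes to the limit in the resulting Markov chains. It imports three
results:
\begin{itemize}
\item the existence of optimal deterministic memoryless strategies in
one-player priority mean-payoff games~\cite{gz07}, with a further argument for
the minimizing player;
\item a general theorem lifting such strategies from one player to two,
see~\cite{gz16};
\item the convergence of discounted payoffs to the priority mean payoff in
Markov chains~\cite[Theorem~7]{gz07}.
\end{itemize}
We know of no other proof of the theorem in this generality. Gimbert and
Kelmendi~\cite{kelmendi} later gave another general criterion for memoryless
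optimality, based on a construction of $\varepsilon$-subgame-perfect
strategies, but it does not address the passage to the limit. For the special
case of parity games there is an effective reduction to reachability
games~\cite{berthon}.

The proof below needs none of these results. It consists of two observations.
First, the one-step inequalities of the discounted game, divided by
$(1-t)^\alpha$, form a solvable linear system with a fixed matrix. In the
states of priority at least $\alpha$ the right-hand side converges. The limit
system is then solvable too, whatever happens to the solutions, and we get one
potential function for each priority. Second, a supermartingale built from the
inequality $1+x\le e^x$ turns these potentials into a bound on the payoff of
almost every play, against an arbitrary opponent.

There is no induction on priorities or on arenas, no decomposition into
recurrent classes or end components, and no expansion of the values in powers
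of $1-t$. Memoryless optimality and the Markov chain limit become consequences
of the theorem. Rationality is used only to know that
$1-\lambda_t(s)\sim w(s)(1-t)^{\pi(s)}$ with $w(s)>0$ and $\pi(s)$ a positive
integer, so we assume just this. (For the values of one-player games,
non-rational parametrizations were already allowed in~\cite{gz07}.) Like the
original proof, ours does not say how close to $1$ the parameter must be.

The tools are old. With a single priority, our potential inequalities are the
gain and bias constraints of the linear program for average
rewards~\cite{denardo}. Deriving almost sure bounds from a bias function by
martingales goes back to Mandl~\cite{mandl}. The submartingale formed by the
values along a play is standard, see for instance~\cite{kelmendi}. Our
supermartingale is a discrete-time form of an exponential martingale familiar
from the work of Donsker and Varadhan~\cite{donsker}. Using one function per
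priority resembles the certificates for Streett conditions in~\cite{abate}.
What we contribute is the way these tools are combined.

Sections~\ref{sec:games}--\ref{sec:priority} contain the definitions and the
one-step inequality for discounted games. The theorem is stated and proved in
Section~\ref{sec:main}. Section~\ref{sec:example} gives an example.

\section{Stochastic Games with Perfect Information}
\label{sec:games}

\paragraph{Notation.}
We write $\NN=\{1,2,\ldots\}$ and $\RR_+=(0,\infty)$. For a real function $f$
on a finite set, $\norm{f}$ is the maximum of $|f|$.

\subsection{Arenas and strategies}

An \emph{arena} $\arn$ has a finite set $\states$ of states, divided into the
states $\states_{\M}$ of player \M\ and the states $\states_{\m}$ of player
\m. Each state $s$ has a finite non-empty set $\actions(s)$ of actions. We
call $(s,a)$ a \emph{move} if $a\in\actions(s)$. When the owner of the current
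state $s$ selects $a$, the next state is $s'$ with probability
$\delta(s,a,s')$. A \emph{play} is an infinite sequence of moves
$p=s_0a_0s_1a_1\ldots$.

A \emph{strategy} of a player assigns a distribution over $\actions(s_n)$ to
every history $s_0a_0\ldots s_n$ that ends in a state of this player. We use
$\sigma$ for strategies of \M\ and $\tau$ for those of \m. A strategy is
\emph{deterministic memoryless} if in each state $s$ it always selects the
same action, written $\sigma(s)$ or $\tau(s)$. For such a strategy $\sigma$ of
\M, a \emph{$\sigma$-move} is a move $(s,a)$ with $s\in\states_{\m}$ or
$a=\sigma(s)$. When \M\ follows $\sigma$, almost surely only $\sigma$-moves
occur.

An initial state $s$ and strategies $\sigma,\tau$ determine a probability
measure $\mathbb{P}_s^{\sigma,\tau}$ on plays, with expectation
$\mathbb{E}_s^{\sigma,\tau}$. Let $(S_n,A_n)$ be the move at stage $n$ and let
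$\past_n$ be the $\sigma$-field generated by $S_0,A_0,\ldots,S_n,A_n$. The
\emph{drift} of a function $f:\states\to\RR$ at a move $(s,a)$ is
\[
\Delta f(s,a)=\sum_{s'\in\states}\delta(s,a,s')f(s')-f(s).
\]
The map $\Delta$ is linear and vanishes on constants. Whatever the strategies,
\begin{equation}\label{eq:drift}
\expec{s}{\sigma}{\tau}{f(S_{n+1})\mid\past_n}=f(S_n)+\Delta f(S_n,A_n).
\end{equation}

\subsection{Payoffs and optimal strategies}

A \emph{game} $(\arn,u)$ is an arena with a bounded measurable function $u$ on
plays, the amount that \m\ pays to \M. The game \emph{has a value} if
\[
\sup_\sigma\inf_\tau\expec{s}{\sigma}{\tau}{u}
=\inf_\tau\sup_\sigma\expec{s}{\sigma}{\tau}{u}
\]
for every state $s$, and this number is then denoted by $\val_s(u)$. A
strategy of \M\ is \emph{optimal} if it attains the supremum on the left for
every $s$. A strategy of \m\ is optimal if it attains the infimum on the right
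for every $s$. In particular, if $g:\states\to\RR$ and $\sopt,\topt$ satisfy
\begin{equation}\label{eq:saddle}
\expec{s}{\sigma}{\topt}{u}\le g(s)\le\expec{s}{\sopt}{\tau}{u}
\quad\text{for all $s,\sigma,\tau$,}
\end{equation}
then the game has value $g$ and both $\sopt$ and $\topt$ are optimal.

\section{Discounted Games}
\label{sec:discounted}

From now on we fix an arena $\arn$ and a \emph{reward mapping}
$r:\states\to\RR$. A \emph{discount mapping} $\lambda:\states\to[0,1)$ defines
the payoff
\[
u_\lambda(s_0a_0s_1a_1\ldots)=\sum_{i=0}^\infty
\lambda(s_0)\cdots\lambda(s_{i-1})(1-\lambda(s_i))\,r(s_i).
\]
The coefficients of the rewards are non-negative and add up to $1$, so
$|u_\lambda|\le\norm{r}$.

\begin{theorem}[Shapley~\cite{shapley}]\label{th:shapley}
For every discount mapping $\lambda$ the game $(\arn,u_\lambda)$ has a value,
and each player has an optimal strategy that is deterministic memoryless.
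\end{theorem}

We need one more standard fact: a deviation at the first stage does not help
\m.

\begin{lemma}\label{lem:step}
Let $v(s)=\val_s(u_\lambda)$ and let $\sopt$ be an optimal deterministic
memoryless strategy of \M\ in $(\arn,u_\lambda)$. Then every $\sopt$-move
$(s,a)$ satisfies
\begin{equation}\label{eq:step}
(1-\lambda(s))\,(r(s)-v(s))+\lambda(s)\,\Delta v(s,a)\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\topt$ be an optimal deterministic memoryless strategy of \m, so that
$\expec{s'}{\sopt}{\topt}{u_\lambda}=v(s')$ for all $s'$. Let $\tau$ agree
with $\topt$, except that it selects $a$ in $s$ at stage $0$ if
$s\in\states_{\m}$. Under $\sopt$ and $\tau$ a play from $s$ begins with
$(s,a)$ and then follows $\sopt$ and $\topt$. Hence
\[
v(s)\le\expec{s}{\sopt}{\tau}{u_\lambda}
=(1-\lambda(s))\,r(s)+\lambda(s)\bigl(v(s)+\Delta v(s,a)\bigr).\qedhere
\]
\end{proof}

\section{Blackwell optimality}
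\label{sec:blackwell}

A \emph{weighted priority system} $(w,\pi)$ gives each state a weight
$w(s)\in\RR_+$ and a priority $\pi(s)\in\NN$. A \emph{discount
parametrization} is a family of discount mappings $\lambda_t$, indexed by $t$
in an interval $(1-\varepsilon,1)$. We say that it is \emph{of type} $(w,\pi)$
if
\begin{equation}\label{eq:type}
\lim_{t\uparrow1}\frac{1-\lambda_t(s)}{(1-t)^{\pi(s)}}=w(s)
\quad\text{for all $s\in\states$.}
\end{equation}
This implies $\lambda_t(s)\to1$. Every type occurs: take
$\lambda_t(s)=1-w(s)(1-t)^{\pi(s)}$ with $\varepsilon$ small.

The parametrizations considered in~\cite{gz10} are the \emph{rational} ones,
for which each $\lambda_t(s)$ is a rational function of $t$ with limit $1$ at
$t=1$. The positive function $1-\lambda_t(s)$ then has a zero of some order
$\pi(s)\in\NN$ at $t=1$, so \eqref{eq:type} holds with some $w(s)>0$. Thus a
rational parametrization has a type, and this type is exactly what \cite{gz10}
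calls the \emph{derived} weighted priority system.

\begin{definition}
A deterministic memoryless strategy is
\begin{itemize}
\item \emph{Blackwell optimal} if it is optimal in $(\arn,u_{\lambda_t})$ for
all $t$ sufficiently close to $1$,
\item \emph{frequently optimal} if it is optimal in $(\arn,u_{\lambda_t})$ for
all $t$ in some sequence tending to $1$.
\end{itemize}
\end{definition}

The first property implies the second. There are finitely many deterministic
memoryless strategies, so by Theorem~\ref{th:shapley} each player has a
frequently optimal one. For rational parametrizations Blackwell optimal
strategies exist too~\cite[Theorem~3]{gz10}, but we shall not use this.

\section{Priority mean-payoff games}
\label{sec:priority}

Let $(w,\pi)$ be a weighted priority system. For $\alpha\in\NN$ put
$w_\alpha(s)=w(s)$ if $\pi(s)=\alpha$, and $w_\alpha(s)=0$ otherwise.

The \emph{priority} of a play $p=s_0a_0s_1a_1\ldots$ is
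$\alpha=\liminf_i\pi(s_i)$. It satisfies
\begin{equation}\label{eq:priority}
\pi(s_i)\ge\alpha\ \text{ for all large $i$,}
\qquad\text{and}\qquad
\sum_{i=0}^\infty w_\alpha(s_i)=\infty .
\end{equation}
For this $\alpha$, the weighted means of a function $c:\states\to\RR$ along
$p$ are
\[
m_n(c,p)=\frac{\sum_{i=0}^n w_\alpha(s_i)\,c(s_i)}{\sum_{i=0}^n w_\alpha(s_i)} .
\]
They are defined for large $n$, they are linear in $c$, and
$|m_n(c,p)|\le\norm{c}$. The \emph{priority mean-payoff game} is the game
$(\arn,\usup)$, where
\[
\usup(p)=\limsup_n m_n(r,p).
\]
To treat the two players symmetrically we also use
$\uinf(p)=\liminf_n m_n(r,p)$.

Constant weights and priorities give the mean payoff. Giving reward $1$ to the
states of even priority and $0$ to the others yields the parity condition.

\section{From discounted games to priority mean-payoff games}
\label{sec:main}

\begin{theorem}\label{th:main}
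Let $\arn$ be a finite arena with perfect information, $r$ a reward mapping
and $\lambda_t$ a discount parametrization of type $(w,\pi)$. Then
\begin{enumerate}[(a)]
\item the game $(\arn,\usup)$ has a value, and
$\lim_{t\uparrow1}\val_s(u_{\lambda_t})=\val_s(\usup)$ for every state $s$;
\item every frequently optimal strategy of either player, and in particular
every Blackwell optimal strategy, is optimal in $(\arn,\usup)$.
\end{enumerate}
Both statements also hold with $\uinf$ in place of $\usup$.
\end{theorem}

For a rational parametrization and its derived system this gives the main
theorem of~\cite{gz10}. The proof uses two lemmas, one on linear inequalities
and one on random plays. Each of them relies on one textbook fact.
\begin{description}
\item[Farkas' lemma] \cite[Section~7.3]{schrijver}. A finite system $Bx\le b$
has a real solution if and only if $y^{\top}b\ge0$ for all $y\ge0$ with
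$y^{\top}B=0$. In particular, for a fixed matrix $B$, the vectors $b$ for
which the system is solvable form a closed set.
\item[Doob's theorem] \cite[Chapter~11]{williams}. A non-negative
supermartingale converges almost surely to a finite limit. Hence so does a
uniformly bounded submartingale.
\end{description}

\subsection{One potential for each priority}

\begin{lemma}\label{lem:potential}
Let $\lambda_t$ be of type $(w,\pi)$ and let $t_k\uparrow1$. Suppose that a
deterministic memoryless strategy $\sopt$ of \M\ is optimal in all the games
$(\arn,u_{\lambda_{t_k}})$, and that their values $v_k\in\RR^{\states}$
converge to $g$. Then
\begin{enumerate}[(i)]
\item $\Delta g(s,a)\ge0$ for all $\sopt$-moves $(s,a)$;
\item for each $\alpha\in\NN$ there is a function $h_\alpha:\states\to\RR$
such that
\[
\Delta h_\alpha(s,a)\le w_\alpha(s)\,(r(s)-g(s))
\quad\text{for all $\sopt$-moves $(s,a)$ with $\pi(s)\ge\alpha$.}
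\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write \eqref{eq:step} for $\lambda_{t_k}$ and $v_k$. Letting $k\to\infty$
gives (i).

For (ii), take $k$ so large that all the factors $\lambda_{t_k}(s)$ are
positive. Consider the following linear system in the unknown
$h\in\RR^{\states}$, with one inequality for each $\sopt$-move $(s,a)$ such
that $\pi(s)\ge\alpha$:
\[
\Delta h(s,a)\le
\frac{1-\lambda_{t_k}(s)}{(1-t_k)^\alpha}\cdot
\frac{r(s)-v_k(s)}{\lambda_{t_k}(s)} .
\]
By \eqref{eq:step} it has the solution $h=-v_k/(1-t_k)^\alpha$. Its matrix
does not depend on $k$. By \eqref{eq:type}, the first fraction tends to $w(s)$
if $\pi(s)=\alpha$ and to $0$ if $\pi(s)>\alpha$, so the right-hand side tends
to $w_\alpha(s)(r(s)-g(s))$. By Farkas' lemma the limit system is solvable.
\end{proof}

\subsection{Drift along a play}

We want to add up the inequalities (ii) along a play. The usual law of large
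numbers for martingales would leave an error $o(n)$ after $n$ stages. This is
too much, because the states of priority $\alpha$ may be visited with
frequency $0$. The next lemma gives a bound that does not depend on $n$.

\begin{lemma}\label{lem:sum}
Let $f:\states\to\RR_+$. For every initial state and all strategies, almost
surely
\begin{equation}\label{eq:sum}
\inf_n\ \sum_{i=0}^{n}\frac{\Delta f(S_i,A_i)}{f(S_i)}>-\infty .
\end{equation}
\end{lemma}

\begin{proof}
Put $X_i=\Delta f(S_i,A_i)/f(S_i)$ and
$Z_n=f(S_n)\exp\bigl(-\sum_{i<n}X_i\bigr)$. Each $Z_n$ is positive and takes
finitely many values. Since $X_0,\ldots,X_n$ are $\past_n$-measurable,
\eqref{eq:drift} gives
\[
\expec{s}{\sigma}{\tau}{Z_{n+1}\mid\past_n}=Z_n\,(1+X_n)\,e^{-X_n}\le Z_n .
\]
By Doob's theorem, $\sup_n Z_n<\infty$ almost surely. As $\min f>0$, this
implies \eqref{eq:sum}.
\end{proof}

\subsection{Passing to the limit}

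\begin{proof}[Proof of Theorem~\ref{th:main}]
Take any sequence $t_k\uparrow1$. Discounted values are bounded by $\norm{r}$,
and there are finitely many deterministic memoryless strategies. So, by
Theorem~\ref{th:shapley}, we may pass to a subsequence along which the values
converge to some $g\in\RR^{\states}$ and the same deterministic memoryless
strategies $\sopt,\topt$ are optimal. We claim that
\begin{equation}\label{eq:claim}
\expec{s}{\sopt}{\tau}{\uinf}\ge g(s)
\quad\text{for every state $s$ and every strategy $\tau$ of \m.}
\end{equation}

Fix $s$ and $\tau$, and work under $\mathbb{P}_s^{\sopt,\tau}$. By
Lemma~\ref{lem:potential}(i) and \eqref{eq:drift}, $g(S_n)$ is a bounded
submartingale. It converges almost surely to a random variable $G$, and
$\expec{s}{\sopt}{\tau}{G}\ge g(s)$ by dominated convergence. It suffices to
show that $\uinf\ge G$ almost surely.

Take the potentials $h_\alpha$ of Lemma~\ref{lem:potential}(ii) and put
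\[
f_{\alpha,K}=1+h_\alpha/K
\quad\text{for $\alpha,K\in\NN$ with $K>\norm{h_\alpha}$.}
\]
These functions are positive and there are countably many of them. Therefore
almost every play $p=s_0a_0s_1a_1\ldots$ satisfies \eqref{eq:sum} for all of
them, consists of $\sopt$-moves, and has $g(s_n)\to G(p)$. Fix such a play and
let $\alpha$ be its priority. For all large $i$ we have $\pi(s_i)\ge\alpha$,
and hence
\[
w_\alpha(s_i)\,\frac{r(s_i)-g(s_i)}{f_{\alpha,K}(s_i)}
\ \ge\ \frac{\Delta h_\alpha(s_i,a_i)}{f_{\alpha,K}(s_i)}
\ =\ K\,\frac{\Delta f_{\alpha,K}(s_i,a_i)}{f_{\alpha,K}(s_i)} .
\]
By \eqref{eq:sum}, for each fixed $K$ the partial sums of the left-hand side
are bounded from below. Dividing them by $\sum_{i\le n}w_\alpha(s_i)$, which
tends to infinity by \eqref{eq:priority}, we get
\[
\liminf_n m_n(c_K,p)\ge0,\qquad\text{where } c_K=(r-g)/f_{\alpha,K}.
\]
Thus $\liminf_n m_n(r-g,p)\ge-\norm{c_K-(r-g)}$. The right-hand side tends to
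$0$ as $K\to\infty$, so
\[
\liminf_n m_n(r-g,p)\ge0 .
\]
Finally $m_n(g,p)\to G(p)$, because $g(s_n)\to G(p)$ and the total weight is
infinite. Hence $\uinf(p)\ge G(p)$, which proves \eqref{eq:claim}.

Now exchange the players and replace $r$ by $-r$. The discounted values change
sign, $\topt$ becomes an optimal strategy of the maximizer, and $\uinf$ turns
into $-\usup$. So \eqref{eq:claim} also gives
$\expec{s}{\sigma}{\topt}{\usup}\le g(s)$ for all $s$ and $\sigma$. Since
$\uinf\le\usup$, the inequalities \eqref{eq:saddle} hold for both payoffs.
Both games therefore have value $g$, and $\sopt,\topt$ are optimal in them.

In particular $g$ does not depend on the sequence we started from. Every
sequence $t_k\uparrow1$ thus has a subsequence along which the discounted
values tend to this same vector, and (a) follows. For (b), start from a
sequence along which the given strategy is optimal, and take this strategy as
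$\sopt$ or $\topt$.
\end{proof}

The two statements from which \cite{gz10} deduces its main theorem follow at
once. Every weighted priority system is a type, and frequently optimal
strategies exist. So by (b) both players have optimal deterministic memoryless
strategies in every priority mean-payoff game on a finite arena
\cite[Theorem~5]{gz10}. Part (a), applied to an arena with one action in each
state, is the limit theorem for Markov chains \cite[Lemma~7]{gz10}.

\section{Frequently optimal but not Blackwell optimal strategies}
\label{sec:example}

Theorem~\ref{th:main} applies even when there is no Blackwell optimal
strategy. Take three states $x,y,z$, all of weight $1$ and all owned by \M.
State $x$ has priority $2$ and reward $0$. States $y$ and $z$ have priority
$1$ and reward $1$. In $x$ the player may stay, go to $y$, or go to $z$. From
$y$ and $z$ the play returns to $x$. For $\eta=1-t\in(0,1/2)$ let
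\[
\lambda_t(x)=1-\eta^2,\qquad
\lambda_t(y)=1-\eta,\qquad
\lambda_t(z)=1-\eta-\eta^2\sin(1/\eta).
\]
This parametrization satisfies \eqref{eq:type}, but it is not rational.

Starting from $x$, staying forever has discounted payoff $0$, while always
going to $q\in\{y,z\}$ has the positive payoff
\[
1-\frac{1-\lambda_t(x)}{1-\lambda_t(x)\lambda_t(q)} .
\]
So \M\ strictly prefers the state $q$ with the smaller discount factor, and
this choice changes with the sign of $\sin(1/\eta)$. Both strategies that
leave $x$ are frequently optimal, and \M\ has no Blackwell optimal strategy.
In agreement with the theorem, both obtain the priority mean payoff $1$, which
is the limit $g$ of the discounted values in every state.

For either strategy, Lemma~\ref{lem:potential} holds with $h_1=0$ and with
$h_2$ the indicator function of $x$. Here $h_2$ acts as a ranking function. It
decreases at the move made in the only state of priority $2$, and so it
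certifies that the play cannot stay at this priority forever.

\end{document}
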